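\documentclass[11pt,leqno]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[hidelinks]{hyperref}

\numberwithin{equation}{section}
\newtheorem{proposition}{Proposition}[section]
\newtheorem{corollary}[proposition]{Corollary}
\newcommand{\range}{\mathtt{range}}

\begin{document}

\title{\Large A short proof of the projection bounds for truncated SVD updates}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper revisits the error analysis of a projection scheme, due to
Kalantzis et al., which updates a truncated Singular Value Decomposition
(SVD) when rows are appended to a matrix. The main result of that analysis
bounds the distance of an updated singular vector from a subspace enhanced
by a resolvent. We prove this bound by subtracting two linear equations and
applying the triangle inequality. No closed form or expansion of the
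singular vector is needed. The same subtraction improves the bound by a
factor equal to a squared ratio of singular values. We also determine the
best possible factor by which the enhancement is guaranteed to reduce the
distance.
\end{abstract}

\section{Introduction}

This paper is concerned with how well the singular vectors of an enlarged
matrix can be captured by subspaces built from the truncated SVD of the
original one. Let $B\in\mathbb{C}^{m\times n}$,
$E\in\mathbb{C}^{s\times n}$, and
\[
A=\begin{pmatrix}B\\ E\end{pmatrix}.
\]
Write $\sigma_j$ and $\widehat{\sigma}_j$ for the singular values of $B$ and
$A$ in non-increasing order. The matrix $U_k$ of $k$ leading left singular
vectors of $B$ is known, and the leading left singular vectors
$\widehat{u}^{(1)},\ldots,\widehat{u}^{(k)}$ of $A$ are sought. This
situation arises, for example, when terms are added to a collection in
Latent Semantic Indexing \cite{zha}, or users to a recommender system.
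Appended columns are handled by passing to the conjugate transpose.

Kalantzis, Kollias, Ubaru, Nikolakopoulos, Horesh, and Clarkson
\cite{source} extract these vectors from the range of one of the matrices
\[
Z_0=\begin{pmatrix}U_k&0\\ 0&I_s\end{pmatrix},\qquad
Z_\lambda=\begin{pmatrix}U_k&X_\lambda&0\\ 0&0&I_s\end{pmatrix},
\]
where
\begin{equation}\label{eq:Xsource}
X_\lambda=-(I_m-U_kU_k^H)(BB^H-\lambda I_m)^{-1}BE^H .
\end{equation}
Their main result \cite[Section 4.2]{source} states that, for
$\lambda\ge\widehat{\sigma}_1^2$ and $i=1,\ldots,k$,
\begin{equation}\label{eq:main}
\min_{z\in\range(Z_\lambda)}\|\widehat{u}^{(i)}-z\|\le
\left|\frac{\gamma\,\sigma_{k+1}(\widehat{\sigma}_i^2-\lambda)}
{(\sigma_{k+1}^2-\widehat{\sigma}_i^2)(\sigma_{k+1}^2-\lambda)}\right|.
\end{equation}
Here $\gamma=O(\|E^Hy\|)$, and $y$ consists of the last $s$ entries of
$\widehat{u}^{(i)}$. A companion result \cite[Section 4.1]{source} bounds
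the distance from $\range(Z_0)$ by
$|\gamma\sigma_{k+1}/(\sigma_{k+1}^2-\widehat{\sigma}_i^2)|$.

\subsection{Contributions.}

\begin{enumerate}\itemsep 0pt
\item We prove (\ref{eq:main}) and its companion together in a few lines,
with $\gamma=\|E^Hy\|$ and for every $\lambda>\sigma_{k+1}^2$
(Proposition \ref{pro:main}).
\item One further line shows that the right-hand side of (\ref{eq:main}) can
be multiplied by $\sigma_{k+1}^2/\widehat{\sigma}_i^2$
(Corollary \ref{cor:scale}).
\item We find the worst-case ratio between the distances from
$\range(Z_\lambda)$ and $\range(Z_0)$ (Proposition \ref{pro:sharp}). This
result is not used in the first two.
\end{enumerate}

\section{Background and notation}\label{sec:notation}

The symbol $\|\cdot\|$ denotes the Euclidean norm and the matrix norm it
induces. Let $k\le\min(m,n)$, with $\sigma_{k+1}=0$ in the case of equality.
We fix $i\le k$ and abbreviate
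\[
\sigma=\sigma_{k+1},\qquad \mu=\widehat{\sigma}_i^2,\qquad
\widehat{u}^{(i)}=\begin{pmatrix}f\\ y\end{pmatrix},\qquad
\gamma=\|E^Hy\|.
\]
The distances of $\widehat{u}^{(i)}$ from $\range(Z_0)$ and
$\range(Z_\lambda)$ are written $d_0$ and $d_\lambda$. Appending rows cannot
decrease a singular value, so $\mu\ge\sigma^2$. We assume $\mu>\sigma^2$
throughout, since otherwise both bounds of \cite{source} have a zero
denominator.

Set $P=I_m-U_kU_k^H$, $C=PB$, and $M=CC^H$. The matrix $C$ is the part of
$B$ discarded by the rank-$k$ truncated SVD, and the orthogonal projector
$P$ commutes with $BB^H$. Thus
\begin{equation}\label{eq:facts}
\|C\|=\sigma,\qquad \|M\|=\sigma^2,\qquad PBB^H=MP .
\end{equation}
Formula (\ref{eq:Xsource}) says that $X_\lambda=PW$, where
$\lambda W=BB^HW+BE^H$. Multiplying this equation by $P$ gives
\begin{equation}\label{eq:X}
\lambda X_\lambda=MX_\lambda+CE^H .
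\end{equation}
For every $\lambda>\sigma^2=\|M\|$, equation (\ref{eq:X}) has exactly one
solution. We take this solution as the definition of $X_\lambda$ when the
inverse in (\ref{eq:Xsource}) does not exist.

\subsection{Related work.}

The subspace $\range(Z_0)$ underlies the updating method of Zha and Simon
\cite{zha}, which Vecharynski and Saad \cite{vs} interpreted as a
Rayleigh-Ritz procedure. The matrix $Z_\lambda$ and the bound
(\ref{eq:main}) are due to \cite{source}. The argument there starts from the
closed form
\begin{equation}\label{eq:closed}
f=-(BB^H-\mu I_m)^{-1}BE^Hy .
\end{equation}
It splits this vector along the leading and trailing singular vectors of
$B$, and expands the trailing part in a geometric series around $\lambda$.
The error of the first term is a difference of two resolvents, which is
diagonalized and estimated by its largest entry. Earlier, Kalantzis, Xi, and
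Saad \cite[Theorems 4.2--4.4]{kxs} obtained analogous bounds for domain
decomposition eigensolvers, also by expanding resolvents in an eigenbasis.
Subsequent work includes updating algorithms for sparse matrices \cite{deng}
and for evolving graphs \cite{eini}. We are not aware of another proof of
(\ref{eq:main}).

The tools used below are classical. Bounding part of an eigenvector from one
block row of the eigenvalue equation is the argument behind the Davis-Kahan
$\sin\theta$ theorem \cite{dk}; see also the proof of
\cite[Theorem 3.1]{nakatsukasa}. Our estimate of $d_0$ is of this type. The
subtraction that handles $d_\lambda$ is the first resolvent identity,
written for vectors and without inverses. Proposition \ref{pro:sharp}
borrows the optimal parameter of Richardson's iteration and the
two-component extremal vector of the Kantorovich inequality
\cite[Chapters 4 and 5]{saad}.

\section[Bounding the distance from the projection subspaces]{Bounding the
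distance from the projection subspaces}

The part of $\widehat{u}^{(i)}$ missed by $Z_0$, and the correction offered
by $Z_\lambda$, solve the same linear system with two different shifts. We
compare the two systems without solving either.

\subsection{Exploiting a common right-hand side.}

\begin{proposition}\label{pro:main}
For any $\lambda>\sigma^2$,
\[
d_0\le\frac{\gamma\sigma}{\mu-\sigma^2}
\qquad\text{and}\qquad
d_\lambda\le\frac{|\lambda-\mu|}{\lambda-\sigma^2}\,d_0 .
\]
\end{proposition}

\begin{proof}
Let $g=Pf$ and $x=X_\lambda y$. The block forms of $Z_0$ and $Z_\lambda$
give $d_0=\|g\|$ and $d_\lambda\le\|g-x\|$, the latter by choosing
$z=\binom{U_kU_k^Hf+x}{y}$. The first block row of
$\mu\widehat{u}^{(i)}=AA^H\widehat{u}^{(i)}$ is $\mu f=BB^Hf+BE^Hy$.
Multiply it by $P$, and apply (\ref{eq:X}) to $y$:
\begin{equation}\label{eq:pair}
\mu g=Mg+CE^Hy,\qquad \lambda x=Mx+CE^Hy .
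\end{equation}
Subtracting gives $\lambda(g-x)=M(g-x)+(\lambda-\mu)g$. Take norms in the
first equation of (\ref{eq:pair}) and in this difference:
\begin{equation}\label{eq:norms}
\mu\|g\|\le\sigma^2\|g\|+\sigma\gamma,\qquad
\lambda\|g-x\|\le\sigma^2\|g-x\|+|\lambda-\mu|\,\|g\| .
\end{equation}
These rearrange to the two claims.
\end{proof}

Any $\lambda\ge\widehat{\sigma}_1^2$ satisfies $\lambda\ge\mu>\sigma^2$, and
inserting the first inequality into the second yields (\ref{eq:main}). The
first inequality alone is the companion bound. This completes the proof of
both results of \cite{source}; the remainder of this section sharpens them.

\subsection{Exploiting the scaling of the correction.}

Since $\range(Z_\lambda)$ contains all multiples of $\binom{x}{0}$, we have
$d_\lambda\le\|g-cx\|$ for every scalar $c$. The bound (\ref{eq:main})
corresponds to $c=1$, while (\ref{eq:pair}) suggests $c=\lambda/\mu$.

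\begin{corollary}\label{cor:scale}
For any $\lambda>\sigma^2$,
\[
d_\lambda\le\frac{\sigma^2}{\mu}\cdot
\frac{|\lambda-\mu|}{\lambda-\sigma^2}\,d_0 .
\]
\end{corollary}

\begin{proof}
By (\ref{eq:pair}), $g-(\lambda/\mu)x=M(g-x)/\mu$. Now use $\|M\|=\sigma^2$
and the bound on $\|g-x\|$ in (\ref{eq:norms}).
\end{proof}

The extra factor is relevant to the choice of shift. A large $\lambda$ makes
the system defining $X_\lambda$ better conditioned, but as
$\lambda\to\infty$ the bound (\ref{eq:main}) tends to the bound for $Z_0$
and predicts no gain. Corollary \ref{cor:scale} shows that
$d_\lambda\le(\sigma_{k+1}/\widehat{\sigma}_i)^2d_0$ for every
$\lambda\ge\widehat{\sigma}_i^2$, however large. Optimizing $c$ gives the
best possible factor.

\begin{proposition}\label{pro:sharp}
For any $\lambda>\sigma^2$,
\[
d_\lambda\le\eta\,d_0,\qquad
\eta=\frac{\sigma^2|\lambda-\mu|}{2\lambda\mu-\sigma^2(\lambda+\mu)} .
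\]
For given $\sigma>0$ and $\lambda,\mu>\sigma^2$, no smaller factor is valid
for all $B$ and $E$, even when $k=s=1$.
\end{proposition}

\begin{proof}
See the Supplementary Material.
\end{proof}

\section{Evaluation}

\subsection{Comparison of the proofs.}

The geometric series in \cite{source} motivates $Z_\lambda$, but it can be
removed from the proof given there. Table \ref{tab:proofs} therefore
compares Proposition \ref{pro:main} with what remains of that proof once the
series is removed.

\begin{table}[ht]
\centering
\caption{\it Steps in the two proofs of (\ref{eq:main}).}\label{tab:proofs}
\vspace{0.05in}
\small
\begin{tabular}{lll}
\toprule
Step & \cite{source}, without the series & Proposition \ref{pro:main}\\
\midrule
Describing $f$ & solve for $f$, then split the resolvent
 & multiply one block row by $P$\\
Forming the error & diagonalize a difference of resolvents
 & subtract two equations\\
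Estimating it & maximize a rational function of $\sigma_j$, $j>k$
 & triangle inequality\\
Case $\widehat{\sigma}_i=\sigma_j$, $j\le k$ & pseudoinverse
 & no separate case\\
Bound for $Z_0$ & separate computation & obtained on the way\\
\bottomrule
\end{tabular}
\end{table}

Avoiding (\ref{eq:closed}) also avoids a subtlety. When
$\widehat{\sigma}_i=\sigma_j$ for some $j\le k$, the pseudoinverse version
of (\ref{eq:closed}) omits the component of $f$ in the null space of
$BB^H-\mu I_m$. For example, it returns $f=0$ when $E=0$. The bound
survives, because the omitted component lies in $\range(U_k)$, but this
requires an additional argument. The equations (\ref{eq:pair}) hold
regardless of such coincidences.

\subsection{A single-row update.}

Let $B=\mathtt{diag}(5/2,2,1)$, $E=(0,1,2)$, and $k=i=1$. Then $\sigma^2=4$,
$\mu=7$, and
\[
\widehat{u}^{(1)}=\frac{(0,2,1,3)^T}{\sqrt{14}},\qquad
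X_\lambda=\Big(0,\frac{2}{\lambda-4},\frac{2}{\lambda-1}\Big)^T,\qquad
\frac{d_\lambda}{d_0}=
\frac{|\lambda-7|}{\sqrt{5\,[(\lambda-1)^2+(\lambda-4)^2]}} .
\]
Table \ref{tab:example} compares this ratio with the three guarantees. The
factor in Proposition \ref{pro:main} is the one that appears in
(\ref{eq:main}).

\begin{table}[ht]
\centering
\caption{\it The ratio $d_\lambda/d_0$ and its upper bounds.}
\label{tab:example}
\vspace{0.05in}
\begin{tabular}{lcccc}
\toprule
 & Proposition \ref{pro:main} & Corollary \ref{cor:scale}
 & Proposition \ref{pro:sharp} & Exact\\
\midrule
$\lambda=8$ & $1/4$ & $1/7$ & $1/13$ & $1/\sqrt{325}\approx0.055$\\
$\lambda=10$ & $1/2$ & $2/7$ & $1/6$ & $1/\sqrt{65}\approx0.124$\\
$\lambda\to\infty$ & $1$ & $4/7$ & $2/5$ & $1/\sqrt{10}\approx0.316$\\
\bottomrule
\end{tabular}
\end{table}

\section{Conclusion}

This paper derived both projection bounds of \cite{source} from a pair of
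linear equations with a common right-hand side. The only estimate needed was
the triangle inequality, combined with the norm of the discarded part of
$B$. Rescaling the correction gave a stronger bound and the optimal
reduction factor. As in \cite{source}, the bounds concern the exact matrices
$U_k$ and $X_\lambda$, and do not account for a low-rank truncation of
$X_\lambda$ or for errors accumulated over a sequence of updates.

\begin{thebibliography}{9}

\bibitem{dk}
{\sc C. Davis and W. M. Kahan}, {\em The rotation of eigenvectors by a
perturbation. III}, SIAM J. Numer. Anal., 7 (1970), pp.~1--46.

\bibitem{deng}
{\sc H. Deng, Y. Yang, J. Li, C. Chen, W. Jiang, and S. Pu}, {\em Fast
updating truncated SVD for representation learning with sparse matrices},
in International Conference on Learning Representations, 2024.

\bibitem{eini}
{\sc M. Eini, A. Karaaslanli, V. Kalantzis, and P. A. Traganitis},
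{\em Subspace projection methods for fast spectral embeddings of evolving
graphs}, arXiv:2603.19439, 2026.

\bibitem{source}
{\sc V. Kalantzis, G. Kollias, S. Ubaru, A. N. Nikolakopoulos, L. Horesh,
and K. L. Clarkson}, {\em Projection techniques to update the truncated SVD
of evolving matrices}, arXiv:2010.06392, 2020. Conference version in
Proc. 38th ICML, PMLR 139 (2021), pp.~5236--5246. Section numbers and
descriptions of proofs refer to the arXiv version.

\bibitem{kxs}
{\sc V. Kalantzis, Y. Xi, and Y. Saad}, {\em Beyond AMLS: Domain
decomposition with rational filtering}, arXiv:1711.09487, 2017.

\bibitem{nakatsukasa}
{\sc Y. Nakatsukasa}, {\em Sharp error bounds for Ritz vectors and
approximate singular vectors}, arXiv:1810.02532, 2018.

\bibitem{saad}
{\sc Y. Saad}, {\em Iterative Methods for Sparse Linear Systems}, 2nd ed.,
SIAM, Philadelphia, 2003.

\bibitem{vs}
{\sc E. Vecharynski and Y. Saad}, {\em Fast updating algorithms for latent
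semantic indexing}, SIAM J. Matrix Anal. Appl., 35 (2014), pp.~1105--1131.

\bibitem{zha}
{\sc H. Zha and H. D. Simon}, {\em On updating problems in latent semantic
indexing}, SIAM J. Sci. Comput., 21 (1999), pp.~782--791.

\end{thebibliography}

\newpage
\appendix
\begin{center}
\LARGE Supplementary Material
\end{center}

\section*{Proofs}

\subsection*{Proof of Proposition \ref{pro:sharp}}

The function $r(t)=(\mu-t)/(\lambda-t)$ is positive and monotone on
$[0,\sigma^2]$, an interval containing the eigenvalues of $M$. Set $a=r(0)$
and $b=r(\sigma^2)$. By (\ref{eq:pair}),
$(\lambda I_m-M)x=(\mu I_m-M)g$, that is, $x=r(M)g$. The matrix $r(M)$ is
Hermitian with eigenvalues between $a$ and $b$. Choosing $c=2/(a+b)$ gives
\[
d_\lambda\le\Big\|I_m-\frac{2}{a+b}\,r(M)\Big\|\,\|g\|
\le\frac{|a-b|}{a+b}\,d_0 .
\]
This is the claimed inequality, because
\[
a-b=\frac{\sigma^2(\lambda-\mu)}{\lambda(\lambda-\sigma^2)},\qquad
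a+b=\frac{2\lambda\mu-\sigma^2(\lambda+\mu)}{\lambda(\lambda-\sigma^2)} .
\]

To show optimality, take $k=i=s=1$, choose
$0<\varepsilon<\sigma<\tau<\sqrt{\mu}$, and put
$a_\varepsilon=r(\varepsilon^2)$. Define
\[
B=\mathtt{diag}(\tau,\sigma,\varepsilon),\qquad
E=\omega\left(0,\ \frac{\mu-\sigma^2}{\sigma}\sqrt{a_\varepsilon},\
\frac{\mu-\varepsilon^2}{\varepsilon}\sqrt{b}\right).
\]
The norm $\|A\|$ is continuous in $\omega$, equals $\tau$ at $\omega=0$, and
tends to infinity with $\omega$. We can therefore fix $\omega>0$ so that
$\widehat{\sigma}_1^2=\mu$. The scalar $y$ is non-zero, since otherwise
$\mu>\tau^2$ would be an eigenvalue of $BB^H$. Here
$C=\mathtt{diag}(0,\sigma,\varepsilon)$, and (\ref{eq:pair}) gives
\[
g=\omega y\,\big(0,\sqrt{a_\varepsilon},\sqrt{b}\big)^T,\qquad
x=\omega y\sqrt{a_\varepsilon b}\,\big(0,\sqrt{b},\sqrt{a_\varepsilon}\big)^T .
\]
Since $s=1$ and $y\ne0$, the subspace $\range(Z_\lambda)$ is the orthogonal
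sum of $\range(Z_0)$ and the line spanned by $\binom{x}{0}$. Hence
$d_\lambda/d_0$ is the sine of the angle between $g$ and $x$. The cosine of
this angle is $2\sqrt{a_\varepsilon b}/(a_\varepsilon+b)$, so
\[
\frac{d_\lambda}{d_0}=\frac{|a_\varepsilon-b|}{a_\varepsilon+b}
\longrightarrow\frac{|a-b|}{a+b}=\eta
\qquad\text{as }\varepsilon\to0 .
\]
No factor smaller than $\eta$ can therefore hold for all $B$ and $E$. \qed

\end{document}
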